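\documentclass[10pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bM}{\mathbb{M}}
\newcommand{\ox}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\SV}{\mathrm{SV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}

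\title{Entanglement Rates for Multiple Access Channels\\ Built from One-Sided Imitation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shared entanglement can help two senders communicate over a classical multiple access channel (MAC). We ask how many ebits per channel use they need when arbitrary block codes are allowed. We study the MAC that Leditzky, Alhejji, Levin and Smith associate with a non-local game, for one-sided imitation games, a class containing all synchronous, projection and linear system games. First, we show that for such a game the perfect sum rate is achievable with $E$ ebits per use if and only if the game has a perfect strategy of local dimension at most $2^E$. The earlier converse covered only codes that measure a separate state in each channel use. Second, we deduce that the entanglement-assisted sum capacity of a fixed MAC need not be attained at any finite entanglement rate. Third, it is undecidable whether some finite entanglement rate permits the perfect sum rate. Finally, we construct a MAC for which the entanglement rate needed to come within $\Delta$ of the assisted sum capacity lies between two positive powers of $1/\Delta$ as $\Delta\to0$.
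\end{abstract}

\section{Introduction}

A basic lesson of information theory is that resources can be saved by coding over many channel uses at once \cite{Sha48}.
The cost of a communication task is therefore measured as a rate, optimized over all block codes.
For a multiple access channel (MAC), which carries the messages of two separated senders to one receiver, the optimal classical rates were found by Ahlswede \cite{Ahl71} and Liao \cite{Liao72}.
Building on a construction of Quek and Shor \cite{QS17}, Leditzky, Alhejji, Levin and Smith \cite{LALS} showed that entanglement between the senders can increase these rates (see also \cite{Noe19}).
Their main theorem says that the MAC defined by a non-local game cannot be used at the perfect sum rate unless the available resources win the game with certainty.

For entanglement of bounded dimension, that theorem concerns codes in which every channel use consumes its own copy of a fixed state.
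Seshadri et al.\ \cite{SLSS} sharpened the bound, again for assistance applied to each use separately.
Pereg, Deppe and Boche \cite{PDB} gave a regularized formula for the capacity region with unlimited entanglement, and an inner bound when the entanglement rate is limited.
Other game channels and non-signalling assistance are studied in \cite{Yun,YJ26}.
To our knowledge, it has remained open whether block coding always brings the entanglement cost down to a finite number of ebits per channel use.

In this work, we prove that it does not.
For a class of games that includes all the examples analyzed in \cite{LALS}, we extend the main theorem of that paper to arbitrary block codes, and we determine the exact entanglement rate at which the perfect sum rate becomes achievable.
This rate is the logarithm of the smallest local dimension of a perfect strategy.
It can be infinite even when the perfect sum rate equals the assisted sum capacity.
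For one explicit channel we also give polynomial upper and lower bounds on the entanglement needed to approach capacity.

\section{Results}

\subsection{Block Coding Does Not Lower the Entanglement Threshold}

Let $G=(\cX,\cY,\cA,\cB,W)$ be a non-local game.
Alice answers a question $x\in\cX$ with $a\in\cA$, Bob answers $y\in\cY$ with $b\in\cB$, and they win if $(x,y,a,b)\in W$.
If the game has a promise, question pairs outside it count as wins.
We write $q=|\cX||\cY|$, assume $q\ge2$, and take logarithms to base $2$.
The MAC $N_G$ of \cite{LALS} has output alphabet $\cX\times\cY$ and transition probabilities
\begin{align}
N_G(z\,|\,x,a;y,b)=\begin{cases}\delta_{z,(x,y)}&\text{if }(x,y,a,b)\in W,\\ 1/q&\text{otherwise.}\end{cases}
\end{align}
No code exceeds the \emph{perfect sum rate} $\log q$.

In a code of length $n$, the senders share any finite-dimensional state.
Each sender obtains all $n$ channel inputs from one joint measurement, chosen according to the message.
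Let $S_E(N_G)$ be the sum capacity when the entanglement of formation of the state is at most $E$ per channel use, and let $S_\infty(N_G)$ be the sum capacity without this constraint (see Appendix~\ref{app:prelim}).
Randomness shared by the senders is free in this model.

Call two answers $a,a'$ to a question $x$ \emph{equivalent} if they win against the same pairs $(y,b)$.
We call $G$ a \emph{one-sided imitation game} if the following holds, possibly after exchanging the players:
\begin{quote}
For every $x$ and all inequivalent answers $a,a'$ to $x$, there is a question $y$ such that no answer $b$ to $y$ wins against both $(x,a)$ and $(x,a')$.
\end{quote}
This relaxes the imitation games of Lupini et al.\ \cite{Lup}, which impose such a condition on both players.
It holds for synchronous games, projection games and the magic square game.
It also holds whenever one player assigns a value to a variable and the other must give a consistent assignment to a constraint, as in linear system games \cite{CM14}.
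Let $d(G)$ be the least $d$ such that $G$ has a perfect strategy on $\bC^d\ox\bC^d$, with $d(G)=\infty$ if there is none.

\begin{thm}\label{thm:main}
Let $G$ be a one-sided imitation game and let $0\le E<\infty$. Then
\begin{align}
S_E(N_G)=\log q\quad\text{if }E\ge\log d(G),\qquad\qquad S_E(N_G)<\log q\quad\text{if }E<\log d(G).
\end{align}
\end{thm}

The $d$-dimensional codes of \cite{LALS} have entanglement rate at most $\log d$.
For these games, Theorem~\ref{thm:main} thus extends their separation to all codes of that entanglement rate, although our gap comes from a compactness argument and is not explicit.
No rigidity of $G$ is assumed.
As an example, the magic square game has $d(G)=4$ \cite{WBMS}, so its threshold is two ebits per use.

Some hypothesis on $G$ is necessary.
Lalonde \cite{Lal26} found a game with a perfect finite-dimensional strategy but none that uses a maximally entangled state.
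A pure perfect strategy of dimension $d(G)$ for that game has entanglement entropy below $\log d(G)$, and repeating it achieves the perfect sum rate.

The closest earlier lower bounds concern games played in parallel.
Arnon-Friedman and Yuen \cite{AY} showed that beating the classical value by a constant margin in $n$ parallel games requires entanglement of formation at least $cn$.
Their result applies to every game with a quantum advantage and tolerates much more noise than ours, but its constant $c$ is less than one.
Parallel rigidity results such as \cite{CN} identify the state, but need an error that is inverse polynomial in $n$.
A good channel code may lose the game in any vanishing fraction of the channel uses.

The difficulty in Theorem~\ref{thm:main} is that $\log d(G)$ can far exceed the number of bits in a channel input, so the information in one round of measurements cannot reveal all the entanglement.
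We instead turn the code into a quantum channel that weakly measures one observable for each channel use, while nearly preserving the observables of a typical other use.
This channel can be applied repeatedly.
Repetition allows us to perform unitary circuits in all channel uses at once, and hence to run dense coding on the shared state.
The number of bits encoded bounds the entanglement from below.

\subsection{Is a Finite Entanglement Rate Enough?}

Slofstra and Vidick \cite[Theorem 1.1]{SV18} constructed a linear system game $G_{\SV}$ that finite-dimensional strategies can win with probability arbitrarily close to one, but not equal to one.
Slofstra \cite{Slo19} proved that it is undecidable whether a linear system game has a perfect finite-dimensional strategy.
Both results were applied in \cite{LALS} to codes that treat each channel use separately.
Theorem~\ref{thm:main} turns them into statements about capacity.

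\begin{cor}\label{cor:infinite}
\emph{(a)} We have $S_\infty(N_{G_{\SV}})=\log q$, but $S_E(N_{G_{\SV}})<\log q$ for every finite $E$.

\emph{(b)} Given a linear system game $G$, it is undecidable whether $S_E(N_G)=\log q$ for some finite $E$. When such an $E$ exists, its least value is not bounded by any computable function of the size of $G$.
\end{cor}

\subsection{The Cost of Approaching Capacity}

For codes that use a separate $d$-dimensional state in each use of $N_{G_{\SV}}$, the gap to the perfect sum rate is at least of order $d^{-13}$ \cite{LALS}.
Reducing the gap to $\Delta$ therefore costs those codes $\Omega(\log(1/\Delta))$ ebits per use.
For a different channel, we obtain an exponentially larger lower bound that applies to all codes.

\begin{thm}\label{thm:poly}
There are an explicit one-sided imitation game $G_\star$ and constants $c,C>0$ such that, for all $E\ge2$,
\begin{align}
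\frac{c}{E^{C}}\;\le\;\log q-S_E(N_{G_\star})\;\le\;\frac{C\log E}{E}.
\end{align}
\end{thm}

For a single play of a game, dimension lower bounds of the form $\exp(\eps^{-c})$ at distance $\eps$ from the optimum are known \cite{Slo18,Col20}.
Theorem~\ref{thm:poly} shows that a cost of this size can persist when it is spread over arbitrarily many channel uses.

\section{Discussion}

For channels built from one-sided imitation games, the entanglement rate required for the perfect sum rate is determined by a single copy of the game.
In particular, the need for unbounded entanglement found in \cite{LALS} belongs to the channel itself and cannot be removed by better codes.

Several questions remain.
We do not know the threshold for general games, where $\log d(G)$ can be too large.
We have not optimized the exponent in the lower bound of Theorem~\ref{thm:poly}, and our argument gives no useful bound far from the perfect sum rate.
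Finally, the receiver holds no part of the shared state in our model, and it would be interesting to know whether the threshold changes when this is allowed.

\appendix

\section{Preliminaries}\label{app:prelim}

\subsection{Codes and Encoders}

A code of length $n$ uses a state on finite-dimensional systems $\sA\sB$ and independent uniform messages $M_1,M_2$.
Alice measures $\sA$ with a POVM depending on $M_1$ and sends the outcome $(X^n,A^n)$.
Bob measures $\sB$ with a POVM depending on $M_2$ and sends $(Y^n,B^n)$.
The receiver estimates both messages from the output $Z^n$.
The entanglement of formation $E_F$ of the state is the least average entanglement entropy over its decompositions into pure states.
We define $S_E(N_G)$ as the supremum of the asymptotic sum rates of sequences of codes with $n\to\infty$, vanishing average error, and $\limsup E_F/n\le E$.
The binary entropy is denoted by $h$.

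\begin{prop}\label{prop:ach}
Suppose that a strategy for $G$ uses a pure state of entanglement entropy at most $E$ and loses with probability at most $\eps\le1/2$ on uniform questions. Then $S_E(N_G)\ge\log q-h(\eps)-\eps\log q$.
\end{prop}
\begin{proof}
Playing the strategy independently in each use gives a classical memoryless MAC with inputs $x,y$.
For uniform inputs, $\Pr(Z\ne(X,Y))\le\eps$, so $I(XY;Z)\ge\log q-h(\eps)-\eps\log q$ by Fano's inequality.
This sum rate is achievable \cite{Ahl71,Liao72}.
\end{proof}

For $0<\delta<1$, a \emph{$\delta$-encoder} consists of a \emph{pure} state $\psi$, messages and measurements as above, with any $n\geq1$, such that
\begin{align}
I(M_1M_2;Z^n)\ge n(\log q-\delta).\label{eq:encoder}
\end{align}
Let $\rho$ be Bob's reduced state.
Define $e(\delta)$ as the infimum of $H(\rho)/n$ over all $\delta$-encoders, with $\inf\emptyset=\infty$.
The function $e$ is non-increasing.

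\begin{prop}\label{prop:reduce}
If $E<(1-\delta)e(\delta)$, then $S_E(N_G)\le\log q-\delta^2$.
\end{prop}
\begin{proof}
Otherwise, Fano's inequality gives a code with $I(M_1M_2;Z^n)\ge n(\log q-\delta^2)$ and $E_F<n(1-\delta)e(\delta)$.
Let $\Lambda$ label the pure states in an optimal decomposition.
As $\Lambda$ is independent of the messages, $I(M_1M_2;Z^n|\Lambda)\ge I(M_1M_2;Z^n)$.
Every value of $\Lambda$ gives mutual information at most $n\log q$.
By Markov's inequality, $\Lambda$ selects a $\delta$-encoder with probability at least $1-\delta$.
Hence $E_F\ge n(1-\delta)e(\delta)$, a contradiction.
\end{proof}

\subsection{Conventions and Standard Inequalities}

The positive constants $c,C$ depend only on $G$ and may change between occurrences.
Given a $\delta$-encoder, $\eta$ stands for a bound $C\delta^c$.
The symbol $\eta_i$ stands for a non-negative number, \emph{depending only on the $\delta$-encoder and on $i\in[n]$}, with $\frac1n\sum_i\eta_i\le\eta$.
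It too may change between occurrences.
Constant multiples, sums of boundedly many terms and, by concavity, square roots of such numbers are again of this form.

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms.
We freely use $\|OO'\|_1\le\|O\|_2\|O'\|_2$, the bound $h(t)\le2\sqrt t$, and standard properties of entropy and fidelity \cite{Wilde}.
The Powers--St\o rmer inequality \cite{PS70} for $\alpha,\beta\ge0$, and its consequence for a unitary $U$, read
\begin{align}
\|\sqrt\alpha-\sqrt\beta\|_2^2\le\|\alpha-\beta\|_1,\qquad\|[U,\sqrt\alpha]\|_2^2\le\|[U,\alpha]\|_1.\label{eq:PS}
\end{align}
If a classical variable $X$ leaves a system $\mathsf Q$ in subnormalized states $\alpha_x$ with sum $\alpha$, Pinsker's inequality gives
\begin{align}
\sum_x\bigl\|\alpha_x-\alpha/|\cX|\bigr\|_1\le\sqrt{2\bigl(\log|\cX|-H(X|\mathsf Q)\bigr)}.\label{eq:pinsker}
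\end{align}

\section{The Structure of Near-Optimal Encoders}\label{app:structure}

Fix a one-sided imitation game, with the players named as in the definition, and a $\delta$-encoder.
Equivalent answers act identically on the channel, so we may assume that Alice uses only one answer from each equivalence class.
Restrict both systems to the supports of their reduced states, and identify them with one space $\cH$ through the Schmidt bases.
Then $\rho$ is invertible, and a POVM element $O^\top$ of either player leaves the other with the subnormalized state $\sqrt\rho\,O\sqrt\rho$.
Entropies involving one player's quantum system are evaluated after the other player alone has measured.

Put $V_i=(X_i,A_i)$.
For $T\subseteq[n]$, let $\sigma^T_w$ be Bob's subnormalized state on the event $V_T=w$, averaged over Alice's message, so that $\sum_w\sigma^T_w=\rho$.
For $i\notin T$, we write $\sigma^{T,i}_{w,xa}$ if in addition $V_i=(x,a)$, and $\sigma^i_{xa}$ if $T$ is empty.
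Let $\Gamma^i_{yb}$ be Bob's POVM element for $(Y_i,B_i)=(y,b)$, averaged over his message.
The messages are independent, so the tuple $(x,y,a,b)$ occurs in use $i$ with probability $\tr(\Gamma^i_{yb}\sigma^i_{xa})$.

The senders choose their own questions, and may do so by measuring the shared state.
We first show that the questions nevertheless look uniform to the other player.

\begin{prop}\label{prop:questions}
The game is lost in use $i$ with probability at most $\eta_i$. Moreover,
\begin{gather}
H(X^n|\sB)\ge n(\log|\cX|-\eta),\qquad H(X_i|\sB)\ge\log|\cX|-\eta_i,\label{eq:Xunif}\\
\Bigl\||\cY|\sum_b\sqrt\rho\,\Gamma^i_{yb}\sqrt\rho-\rho\Bigr\|_1\le\eta_i\quad\text{for all }y.\label{eq:Yunif}
\end{gather}
\end{prop}
\begin{proof}
By \eqref{eq:encoder}, $H(Z^n)\ge n(\log q-\delta)$ and $H(Z^n|M_1M_2)\le n\delta$.
Conditioning further on all channel inputs gives $\log q\sum_i\Pr(\text{loss in use }i)\le n\delta$, which is the first claim.
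Fano's inequality in each use now bounds both $H(Z^n|X^nY^n)$ and $H(X^nY^n|Z^n)$ by $n\eta$.
It follows that $H(X^n)\ge n(\log|\cX|-\eta)$.
Since $(M_1,X^n)$ is independent of $M_2$, it also follows that $H(X^n|M_1)=H(X^n|M_1M_2)\le n\eta$.
As $M_1$ is independent of $\sB$,
\begin{align}
I(X^n;\sB)\le I(X^n;\sB|M_1)\le H(X^n|M_1)\le n\eta.
\end{align}
This proves the first bound in \eqref{eq:Xunif}, and subadditivity of conditional entropy gives the second.
Symmetrically, $H(Y_i|\sA)\ge\log|\cY|-\eta_i$, and \eqref{eq:pinsker} gives \eqref{eq:Yunif}.
\end{proof}

The next proposition is the only one whose proof uses the imitation property directly.

\begin{prop}\label{prop:proj}
There are projections $Q^i_{xa}$ on $\cH$ such that
\begin{align}
\tr\bigl((1-Q^i_{xa})\sigma^i_{xa}\bigr)+\sum_{a'\ne a}\tr\bigl(Q^i_{xa}\sigma^i_{xa'}\bigr)\le\eta_i\label{eq:guess}
\end{align}
for all $x,a$. Furthermore, $H(A_i|X_i\sB)\le\eta_i$.
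\end{prop}
\begin{proof}
We omit the superscript $i$.
For a question $y$, consider the vector $\psi_y=\sqrt{|\cY|}\sum_b(1\ox\sqrt{\Gamma_{yb}})\psi\ox|b\rangle$.
By \eqref{eq:Yunif}, its marginal on $\sA$ is within $\eta_i$ of that of $\psi$.
Uhlmann's theorem and \eqref{eq:PS} give an isometry $\cH\to\cH\ox\bC^{\cB}$ on Bob's side that maps $\psi$ to within $\eta_i$ of $\psi_y$.
Applying it and reading $b$ defines a POVM $\{\Gamma'_{b|y}\}_b$ with
\begin{align}
\tr(\Gamma'_{b|y}\sigma_{xa})\le2|\cY|\tr(\Gamma_{yb}\sigma_{xa})+\eta_i.
\end{align}
The right-hand side is at most $\eta_i$ for every losing tuple.

Let $a,a'$ be inequivalent answers to $x$, and choose $y$ by the imitation property.
Let $O$ be the sum of $\Gamma'_{b|y}$ over those $b$ that win against $(x,a)$.
Then $\tr((1-O)\sigma_{xa})\le\eta_i$ and $\tr(O\sigma_{xa'})\le\eta_i$.
Monotonicity of the fidelity under the measurement $\{O,1-O\}$ gives $\|\sqrt{\sigma_{xa}}\sqrt{\sigma_{xa'}}\|_1\le\eta_i$.
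For distinct equivalent answers this holds as well, since one of the two states is zero.

Put $\sigma=\sigma_{xa}$ and $\sigma'=\sum_{a'\ne a}\sigma_{xa'}$.
Subadditivity of $\alpha\mapsto\tr\sqrt\alpha$ on positive operators gives $\|\sqrt\sigma\sqrt{\sigma'}\|_1\le\eta_i$.
Let $Q_{xa}$ project onto the positive part of $\sigma-\sigma'$.
The left-hand side of \eqref{eq:guess} is then
\begin{align}
\tfrac12\bigl(\tr\sigma+\tr\sigma'-\|\sigma-\sigma'\|_1\bigr)\le\tr(\sqrt\sigma\sqrt{\sigma'})\le\eta_i,
\end{align}
where we used \eqref{eq:PS}.
Finally, given $x$, test the projections $Q_{xa}$ in a fixed order and output the first $a$ that is accepted.
By \eqref{eq:guess}, each projection onto the correct test outcome moves a purification of the true state $\sigma_{xa}$ by at most $\eta_i$.
The guess therefore fails with probability at most $\eta_i$, and Fano's inequality proves the last claim.
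\end{proof}

For a single game, near-perfect play is known to force approximate commutation with the reduced state \cite{SV18,Culf}.
We need this to hold even after conditioning on Alice's inputs in half of the other channel uses.
The proof uses the chain rule, as in arguments for parallel repetition \cite{JPY}.

\begin{prop}\label{prop:cond}
Let $T$ be a uniformly random subset of $[n]\setminus\{i\}$. For all $x,a$,
\begin{align}
\bE_T\sum_w\Bigl\|\sum_{a'}\sigma^{T,i}_{w,xa'}-\frac{\sigma^T_w}{|\cX|}\Bigr\|_1&\le\eta_i,\label{eq:cond1}\\
\bE_T\sum_w\Bigl\|\sigma^{T,i}_{w,xa}-\frac{Q^i_{xa}\sigma^T_w}{|\cX|}\Bigr\|_1&\le\eta_i,\label{eq:cond2}\\
\bE_T\sum_w\bigl\|[Q^i_{xa},\sigma^T_w]\bigr\|_1&\le\eta_i.\label{eq:cond3}
\end{align}
\end{prop}
\begin{proof}
For $0\le k<n$, let $g_k$ be the average of $I(V_i;V_T|\sB)$ over all $i$ and all $k$-element sets $T\not\ni i$.
Strong subadditivity shows that $g_k$ is non-negative and non-decreasing.
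The chain rule, averaged over all orderings of $[n]$, gives
\begin{align}
\sum_{k=0}^{n-1}g_k=\sum_iH(V_i|\sB)-H(V^n|\sB)\le n\log|\cX|+\sum_iH(A_i|X_i\sB)-H(X^n|\sB)\le n\eta.
\end{align}
Hence $g_k\le n\eta/(n-k)$.
For a uniformly random $T\subseteq[n]\setminus\{i\}$, we have $\bE\,(n-|T|)^{-1}=2(1-2^{-n})/n$.
Thus $\bE_TI(V_i;V_T|\sB)\le\eta_i$.
Together with \eqref{eq:Xunif}, this gives $\bE_TH(X_i|V_T\sB)\ge\log|\cX|-\eta_i$, and \eqref{eq:cond1} follows from \eqref{eq:pinsker}.

For a projection $P$ and $\alpha\ge0$, we have $\|P\alpha\|_1\le\sqrt{\tr(P\alpha)\tr\alpha}$.
By Cauchy--Schwarz, $\sum_w\|P\sigma^{T,i}_{w,xa'}\|_1\le\sqrt{\tr(P\sigma^i_{xa'})}$.
Apply this with $P=1-Q^i_{xa}$ for $a'=a$, and with $P=Q^i_{xa}$ for $a'\ne a$.
By \eqref{eq:guess},
\begin{align}
\sum_w\Bigl\|\sigma^{T,i}_{w,xa}-Q^i_{xa}\sum_{a'}\sigma^{T,i}_{w,xa'}\Bigr\|_1\le\eta_i
\end{align}
for every $T$.
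With \eqref{eq:cond1}, this proves \eqref{eq:cond2}.
Comparing \eqref{eq:cond2} with its adjoint proves \eqref{eq:cond3}.
\end{proof}

Moving the sums over $w$ inside the norms shows that $|\cX|\sigma^i_{xa}-Q^i_{xa}\rho$, $[Q^i_{xa},\rho]$ and $(1-\sum_aQ^i_{xa})\rho$ all have trace norm at most $\eta_i$.
Using \eqref{eq:PS} with $U=2Q^i_{xa}-1$, and the bound on the losing probability, we obtain
\begin{gather}
\|[Q^i_{xa},\sqrt\rho]\|_2\le\eta_i,\qquad\Bigl\|\Bigl(1-\sum_aQ^i_{xa}\Bigr)\sqrt\rho\Bigr\|_2\le\eta_i,\label{eq:tracial}\\
\tr\bigl(\Gamma^i_{yb}\sqrt\rho\,Q^i_{xa}\sqrt\rho\bigr)\le\eta_i\quad\text{for }(x,y,a,b)\notin W.\label{eq:lose}
\end{gather}

\section{Running Circuits in All Channel Uses at Once}\label{app:circuits}

We keep the encoder of Appendix~\ref{app:structure}.
Let $\fA$ be the universal unital $C^*$-algebra generated by projections $p_{xa}$, with no further relations.
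For a finite-dimensional space $\cK$, give Bob one maximally mixed copy of $\cK$ per channel use, so that his state is
\begin{align}
\varrho=\rho\ox(1/\dim\cK)^{\ox n}\quad\text{on }\cH\ox\cK^{\ox n}.
\end{align}
Let $\pi_i$ be the representation of $\fA\ox B(\cK)$ that sends $p_{xa}$ to $Q^i_{xa}$ and lets $B(\cK)$ act on the $i$-th copy of $\cK$.
We write
\begin{align}
[f]_i=\sqrt\varrho\,\pi_i(f)\sqrt\varrho,\qquad\text{so that }\|[f]_i\|_1\le\|f\|.
\end{align}
A \emph{gate} is an element $p\ox v_1+(1-p)\ox v_0$, where $p$ is one of the generators $p_{xa}$ and $v_0,v_1$ are unitaries on $\cK$.
An \emph{$\ell$-word} is a product of at most $\ell$ gates.
Words span a dense subspace of $\fA\ox B(\cK)$.

Operators belonging to different $i$ need not commute, so we cannot simply multiply one gate for each channel use.
The following construction replaces that product.
By our convention, its error term $\eta_i$ does not depend on $\cK$, on the gates or on $f$.

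\begin{prop}\label{prop:weak}
Let $\kappa=1/(4|\cX|)$, and let $s_1,\dots,s_n$ be Hermitian gates.
There is a quantum channel $\cN$ with $\cN(\varrho)=\varrho$ such that, for every $i$ and every $\ell$-word $f$,
\begin{align}
\bigl\|\cN([f]_i)-[(1-\kappa)f+\kappa s_ifs_i]_i\bigr\|_1\le(\ell+1)\eta_i.
\end{align}
\end{prop}
\begin{proof}
Write $s_j=p_{x_ja_j}\ox v_{j,1}+(1-p_{x_ja_j})\ox v_{j,0}$ with Hermitian unitaries $v_{j,0},v_{j,1}$.
For each $(x,a)$, define a projective measurement $\{\Pi_j(o|x,a)\}_{o\in\{0,+,-\}}$ on $\cK$ as follows.
If $x\ne x_j$, the outcome is always $0$.
If $x=x_j$, the outcome is the sign obtained by measuring $v_{j,1}$ when $a=a_j$, and $v_{j,0}$ otherwise.
For $T\subseteq[n]$ and $r\in\{0,+,-\}^T$, put
\begin{align}
\omega^T_r=(\dim\cK)^{-n}\sum_w\sigma^T_w\ox\bigotimes_{j\in T}\Pi_j(r_j|w_j),
\end{align}
with identities on the copies of $\cK$ outside $T$.
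Then $\sum_r\omega^T_r=\varrho$.
With $T$ uniform among all subsets of $[n]$, the map
\begin{align}
\cN(O)=\bE_T\sum_r\sqrt{\omega^T_r}\,\varrho^{-1/2}\,O\,\varrho^{-1/2}\sqrt{\omega^T_r}
\end{align}
is therefore completely positive, trace preserving, and fixes $\varrho$.

Fix $i$ and form the block diagonal operators
\begin{align}
\Omega=2^{1-n}\bigoplus_{T\not\ni i,\;r}\omega^T_r,\qquad\Omega_o=2^{1-n}\bigoplus_{T\not\ni i,\;r}\omega^{T\cup\{i\}}_{(r,o)}.
\end{align}
Here $\Omega=\sum_o\Omega_o$ is a density operator.
Operators on $\cH\ox\cK^{\ox n}$ act identically on all blocks.
Let $\Sigma$ denote summation of the blocks, which contracts the trace norm and maps $\Omega$ to $\varrho$.
With $F=\pi_i(f)$,
\begin{align}
\cN([f]_i)=\frac12\,\Sigma\Bigl(\sqrt\Omega\,F\sqrt\Omega+\sum_o\sqrt{\Omega_o}\,F\sqrt{\Omega_o}\Bigr).\label{eq:split}
\end{align}

The linear map that produces $\Omega$ from the family $(2^{1-n}\sigma^T_w)_{T,w}$ is a channel, and it commutes with multiplication by operators on $\cH$.
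Thus \eqref{eq:cond3} gives $\|[Q^i_{xa},\Omega]\|_1\le\eta_i$.
Also, $\Omega$ commutes with all operators on the $i$-th copy of $\cK$.
By \eqref{eq:PS}, every gate $g$ satisfies
\begin{align}
\|[\pi_i(g),\sqrt\Omega]\|_2\le\eta_i,\qquad\text{and likewise}\qquad\|[\pi_i(g),\sqrt\varrho]\|_2\le\eta_i.\label{eq:gatecomm}
\end{align}
For an $\ell$-word, these bounds are multiplied by $\ell$.
Comparing both terms below with $\Sigma(F\Omega)=F\varrho$, we find
\begin{align}
\bigl\|\Sigma(\sqrt\Omega\,F\sqrt\Omega)-[f]_i\bigr\|_1\le\ell\eta_i.\label{eq:idle}
\end{align}

Next, set $P_0=1$, $\mu_0=1-1/|\cX|$, $P_\pm=(1\pm\pi_i(s_i))/2$ and $\mu_\pm=1/|\cX|$.
Consider the three events $X_i\ne x_i$, $V_i=(x_i,a_i)$, and $X_i=x_i$ with $A_i\ne a_i$.
By \eqref{eq:cond1} and \eqref{eq:cond2}, restricting $\sigma^T_w$ to them multiplies it by $\mu_0$, $Q^i_{x_ia_i}/|\cX|$ and $(1-Q^i_{x_ia_i})/|\cX|$, respectively, up to a total error $\eta_i$.
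Consequently,
\begin{align}
\|\Omega_o-\mu_oP_o\Omega\|_1\le\eta_i.
\end{align}
By \eqref{eq:gatecomm}, $\|[P_o,\sqrt\Omega]\|_2\le\eta_i$, and so $\|P_o\Omega-(P_o\sqrt\Omega P_o)^2\|_1\le\eta_i$.
Now \eqref{eq:PS} shows that $\sqrt{\Omega_o}$ is within $\eta_i$ of $\sqrt{\mu_o}P_o\sqrt\Omega P_o$ in Hilbert--Schmidt norm, and hence within $\eta_i$ of $\sqrt{\mu_o}P_o\sqrt\Omega$.
Using this estimate, its adjoint and $\|F\|=1$, we obtain
\begin{align}
\Bigl\|\sum_o\sqrt{\Omega_o}\,F\sqrt{\Omega_o}-\sqrt\Omega\Bigl(\sum_o\mu_oP_oFP_o\Bigr)\sqrt\Omega\Bigr\|_1\le\eta_i.
\end{align}
The inner sum equals $\pi_i((1-2\kappa)f+2\kappa s_ifs_i)$.
Substituting into \eqref{eq:split}, and applying \eqref{eq:idle} to $f$ and to $s_ifs_i$, completes the proof.
\end{proof}

We convert these weak measurements into unitaries by the Zeno dragging of Aharonov and Vardi \cite{AV80}: a qubit follows a measurement axis that turns slowly.

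\begin{prop}\label{prop:circuit}
Let each of $U_1,\dots,U_n$ be a product of at most $L$ Hermitian gates.
There is a channel $\cN$ with $\cN(\varrho)=\varrho$ such that, for every $i$ and every $\ell$-word $f$,
\begin{align}
\bigl\|\cN([f]_i)-[U_ifU_i^*]_i\bigr\|_1\le L(\ell+L)\eta_i.
\end{align}
\end{prop}
\begin{proof}
First let $L=1$, and replace $\cK$ by $\cK\ox\bC^2$.
Write $\mathsf X,\mathsf Z$ for the Pauli matrices.
For a Hermitian gate $U$, the element
\begin{align}
s(\theta)=\cos\theta\;1\ox\mathsf Z+\sin\theta\;U\ox\mathsf X
\end{align}
is a Hermitian gate for the enlarged space.
Define the contractions $\Phi_\theta(g)=(1-\kappa)g+\kappa s(\theta)gs(\theta)$ and $D_\theta(g)=(g+s(\theta)gs(\theta))/2$.
For an integer $m\ge3$, we have $\Phi_\theta^m=D_\theta+(1-2\kappa)^m(\id-D_\theta)$.

Conjugate by $1\ox|0\rangle\langle0|+U\ox|1\rangle\langle1|$, and put $f_\pm=(f\pm UfU)/2$.
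Then $s(\theta)$ becomes $1\ox(\cos\theta\,\mathsf Z+\sin\theta\,\mathsf X)$, while $f\ox1$ and $UfU\ox1$ become $f_+\ox1+f_-\ox\mathsf Z$ and $f_+\ox1-f_-\ox\mathsf Z$.
In this frame, $D_\pi\cdots D_{2\pi/m}D_{\pi/m}$ acts on the qubit alone, fixes $1$, and sends $\mathsf Z$ to $-\cos^m(\pi/m)\,\mathsf Z$.
Therefore
\begin{align}
\bigl\|\Phi^m_\pi\cdots\Phi^m_{2\pi/m}\Phi^m_{\pi/m}(f\ox1)-UfU\ox1\bigr\|\le1-\cos^m(\pi/m)+m(1-2\kappa)^m\le C/m.
\end{align}

Append $n$ maximally mixed qubits, implement these $m^2$ steps by Proposition~\ref{prop:weak} with $U=U_i$ in use $i$, and discard the qubits.
The resulting channel fixes $\varrho$.
Every intermediate ideal operator is a convex combination of $(\ell+2m^2)$-words.
Channels contract the trace norm, so the total error is at most
\begin{align}
m^2(\ell+2m^2+1)\eta_i+C/m\le(\ell+1)(3m^4\eta_i+C/m).
\end{align}
Choose $m=\max\{3,\lceil\eta^{-1/5}\rceil\}$, where $\eta$ is the bound on the average of these $\eta_i$.
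The last factor is then again of the form $\eta_i$, which settles $L=1$.

For general $L$, pad with identity gates and compose $L$ such channels.
The $j$-th acts on an $(\ell+2j-2)$-word, and $\sum_{j=1}^L(\ell+2j-1)=L(\ell+L)$.
\end{proof}

Appending the maximally mixed registers, applying $\cN$ and discarding them defines a channel on $\cH$ that fixes $\rho$.
Suppose Bob applies it to his half of $\psi$, and the players then measure POVMs with elements $\pi_i(f)^\top$ and $\pi_i(g)$, where $f,g\in\fA$.
This pair of outcomes has probability
\begin{align}
\tr\bigl(\pi_i(g)\,\cN([f]_i)\bigr).\label{eq:prob}
\end{align}
We will use these channels for dense coding \cite{BW92}, together with the following version of the random access code bound \cite{Nay99}.

\begin{prop}\label{prop:dense}
Let $R$ be a uniformly random string of $m$ symbols from an alphabet of size $d$, and let $\cN_r$ be channels on $\cH$ that fix $\rho$.
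Suppose that, for each $j$, some measurement of $(\id\ox\cN_R)(\psi)$ guesses $R_j$ with error probability $\eps_j$, where $\frac1m\sum_j\eps_j\le\eps\le1/2$.
Then $2H(\rho)\ge m\bigl((1-\eps)\log d-h(\eps)\bigr)$.
\end{prop}
\begin{proof}
The symbols are independent and both marginals of the encoded state have entropy $H(\rho)$. Hence $\sum_jI(R_j;\sA\sB)\le I(R;\sA\sB)\le H(\sA\sB)\le2H(\rho)$.
Apply Fano's inequality to each term and use concavity of $h$.
\end{proof}

\section{The Entanglement Threshold}\label{app:threshold}

\begin{prop}\label{prop:limit}
Every one-sided imitation game satisfies $\lim_{\delta\to0}e(\delta)\ge\log d(G)$.
\end{prop}

The idea is to pass to a limiting tracial algebra, as in the description of perfect strategies in \cite{Lup}.
This algebra has no representation of dimension below $d(G)$, so it contains large matrix algebras in which dense coding is possible.
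We approximate the encoding by circuits and transfer it back to the encoders.

\begin{proof}
We may assume that the limit is finite and that $d(G)\ge2$.
Fix an integer $2\le d\le d(G)$.
Choose a sequence of $\delta$-encoders along which $\delta\to0$ and $H(\rho)/n$ converges to this limit.

\emph{The limiting algebra.}
Since $\fA$ is separable, we may pass to a subsequence for which the positive functionals
\begin{align}
\tau(f)=\lim\frac1n\sum_i\tr(\rho\,\pi_i(f)),\qquad\varphi_{yb}(f)=\lim\frac{|\cY|}n\sum_i\tr\bigl(\Gamma^i_{yb}\sqrt\rho\,\pi_i(f)\sqrt\rho\bigr)
\end{align}
exist on $\fA$.
By \eqref{eq:tracial}, $\tau$ is a tracial state.
Let $\fM$ be the von Neumann algebra generated by its GNS representation, on which $\tau$ is a faithful normal trace.
We use the same letters for elements of $\fA$ and their images, and write $\|f\|_\tau=\tau(f^*f)^{1/2}$.
Polynomials in the $p_{xa}$ are dense in $\fM$ for this norm.

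By \eqref{eq:tracial}, $\sum_ap_{xa}=1$ in $\fM$.
By \eqref{eq:Yunif}, $\sum_b\varphi_{yb}=\tau$.
The Radon--Nikodym theorem for traces gives positive $g_{yb}\in\fM$ with $\varphi_{yb}=\tau(g_{yb}\,\cdot\,)$ and $\sum_bg_{yb}=1$.
For a losing tuple, \eqref{eq:lose} gives $\tau(g_{yb}p_{xa})=0$, and hence $g_{yb}p_{xa}=0$.
A unital $*$-homomorphism $\theta$ from $\fM$ to the $k\times k$ matrices $\bM_k$ would thus give a perfect strategy: measure $\theta(p_{xa})^\top$ and $\theta(g_{yb})$ on a maximally entangled state.
No such $\theta$ exists for $k<d$.

A finite von Neumann algebra is a direct sum of an algebra of type $\mathrm{II}_1$ and algebras $\bM_k\ox\mathfrak Z_k$ with $\mathfrak Z_k$ abelian, where any summand may vanish.
Moreover, an algebra of type $\mathrm{II}_1$ contains a unital copy of $\bM_d$ \cite[Chapter V]{Tak}.
A character of a nonzero $\mathfrak Z_k$ gives a homomorphism $\theta$ as above, so $\mathfrak Z_k=0$ for $k<d$.
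Merge the type $\mathrm{II}_1$ summand with the summand $k=d$.
We obtain central projections $z_k$, $k\ge d$, with sum $1$, such that each nonzero $z_k\fM$ contains a unital copy of $\bM_k$.

\emph{Dense coding in $\fM$.}
Fix $0<\eps<1/6$ and choose finitely many nonzero $z_k$ whose sum $z$ has $\tau(z)\ge1-\eps$.
In each of the corresponding copies of $\bM_k$, let $e_{k,j}$ and $\hat e_{k,j}$, $j\in\mathbb Z_k$, be the projections onto the standard and Fourier basis vectors.
Each of the two families, completed by $1-z$, is a projective measurement in $\fM$.
For $r=(r',r'')\in\{0,\dots,d-1\}^2$, let $u_r$ be the unitary that equals the identity on $1-z$ and, in each chosen $\bM_k$, is the Weyl operator with
\begin{align}
u_re_{k,j}u_r^*=e_{k,j+r'},\qquad u_r\hat e_{k,j}u_r^*=\hat e_{k,j+r''}.
\end{align}
For either measurement, assign probability $\tau(g\,u_rfu_r^*)$ to the pair of outcomes with projections $f,g$.
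With probability $\tau(z)$, the outcomes are $(k,j)$ and $(k,j')$ for a common $k$.
In that case $j'-j$ equals $r'$ modulo $k$ for the first measurement, and $r''$ modulo $k$ for the second.
Since $k\ge d$, either symbol can be recovered with error probability at most $\eps$.

\emph{Approximation by circuits.}
Take $\cK=\bC^4$, with matrix units $E_{jl}$, and extend $\tau$ by the normalized trace on $\bM_4$.
We claim that $u_r\ox1$ is a $\|\cdot\|_\tau$-limit of products of Hermitian gates.
Let $\fg$ be the set of skew-adjoint $O\in\fA\ox\bM_4$ such that $e^{tO}$ is a norm limit of such products for every real $t$.
The Lie--Trotter formulas for sums and commutators show that $\fg$ is a real Lie algebra.

Every element of $SU(4)$ is a product of Hermitian unitaries.
Indeed, after diagonalization this reduces to $\operatorname{diag}(e^{\mathrm it},e^{-\mathrm it})$, which is a product of two.
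Thus $\fg$ contains $p\ox\mathfrak{su}(4)$ and $(1-p)\ox\mathfrak{su}(4)$ for every generator $p$.
The complex Lie algebra $\fg+\mathrm i\fg$ therefore contains $p\ox E_{jl}$ and $1\ox E_{jl}$ for $j\ne l$.
For distinct $j,l,m$,
\begin{align}
[f\ox E_{jl},\,f'\ox E_{lm}]=ff'\ox E_{jm}.
\end{align}
By induction, $\fg+\mathrm i\fg$ contains $f\ox E_{jl}$ for every polynomial $f$ and all $j\neq l$.

Put $J=E_{21}-E_{12}+E_{43}-E_{34}$, so that $J^2=-1$.
For a self-adjoint polynomial $f$, the element $f\ox J$ is skew-adjoint and lies in $\fg+\mathrm i\fg$, hence in $\fg$.
If $u\in\fM$ is a Hermitian unitary, then $e^{(\pi/2)u\ox J}=u\ox J$, and Duhamel's formula gives
\begin{align}
\|e^{(\pi/2)f\ox J}-u\ox J\|_\tau\le\tfrac\pi2\|f-u\|_\tau.
\end{align}
So $u\ox J$ can be approximated.
A Weyl operator is a product of two cyclic shifts, one in each basis, and a cyclic shift is a product of two reflections.
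Hence $u_r$ is a product of four Hermitian unitaries.
Since $J^4=1$, the claim follows.

The two measurements can likewise be approximated by POVMs in $\fA$.
Given a projective measurement $P_1,\dots,P_m$ in $\fM$, choose a self-adjoint $f\in\fA$ close to $\sum_ttP_t$.
Let $\chi_1,\dots,\chi_m$ be a partition of unity on $\mathbb R$ by $1$-Lipschitz functions with $\chi_t(t)=1$.
Then $\{\chi_t(f)\}_t$ is a POVM, and $\|\chi_t(f)-P_t\|_\tau\le\|f-\sum_{t'}t'P_{t'}\|_\tau$, because functional calculus preserves Lipschitz constants in this norm.
We now fix circuits $U_r$ and two POVMs in $\fA$ so accurately that, with outcome probabilities $\tau(g\,U_rfU_r^*)$, both decoders err with probability at most $2\eps$ for every $r$.

\emph{Return to the encoders.}
For each encoder in our sequence and each string $(r_1,\dots,r_n)$ of pairs, apply Proposition~\ref{prop:circuit} with the circuit $U_{r_i}$ in use $i$.
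The circuits have bounded length, and the fixed POVM elements are norm limits of linear combinations of words.
By that proposition and \eqref{eq:gatecomm}, the probability \eqref{eq:prob} differs from $\tr(\varrho\,\pi_i(gU_{r_i}fU_{r_i}^*))$ by an amount whose average over $i$ tends to zero, uniformly in the string.
Averaged over $i$ and a uniformly random string, the decoding error is therefore at most $3\eps$ far enough along the sequence.
Proposition~\ref{prop:dense} with $m=2n$ gives
\begin{align}
\lim H(\rho)/n\ge(1-3\eps)\log d-h(3\eps).
\end{align}
Let $\eps\to0$. As $d\le d(G)$ was an arbitrary integer, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $E\ge\log d(G)$, take a perfect strategy of dimension $d(G)$.
Its state may be taken pure, and Proposition~\ref{prop:ach} applies with $\eps=0$.
If $E<\log d(G)$, Proposition~\ref{prop:limit} gives $\delta>0$ with $E<(1-\delta)e(\delta)$.
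Then $S_E(N_G)\le\log q-\delta^2$ by Proposition~\ref{prop:reduce}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:infinite}]
A linear system game is a one-sided imitation game: the two values of a variable are separated by any equation containing it, and are equivalent if there is no such equation.
For (a), Proposition~\ref{prop:ach} with $\eps\to0$ gives $S_\infty=\log q$, while Theorem~\ref{thm:main} applies with $d(G_{\SV})=\infty$.
For (b), a finite rate suffices exactly when $d(G)<\infty$, which is undecidable \cite{Slo19}.
For any given $d$, the condition $d(G)\le d$ is an existential sentence over the reals and is decidable.
A computable bound on the finite values of $\log d(G)$ would therefore decide whether $d(G)<\infty$.
\end{proof}

\section{A Channel with Polynomial Entanglement Cost}\label{app:poly}

We construct a finite set of relations from which long lists of commutation and anticommutation relations follow in few steps.
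This plan follows Slofstra \cite{Slo18}, whose game is shown there to have commuting-operator value one.
We need quantum value one, and use different relations that have explicit finite-dimensional approximate solutions.
Doubling a shift by conjugation, and expressing conjugation through constraints, are ideas from \cite{Slo19,SV18}.

\subsection{The Game}

Consider a finite system of $\pm1$-valued variables, with constraints on at most three variables each.
In its game, Alice assigns a value to a variable and Bob assigns values to the variables of a constraint.
They win if Bob's assignment satisfies the constraint and does not contradict Alice's.
This is a one-sided imitation game.
Hermitian unitaries satisfy a constraint if they commute and all their joint eigenvalues satisfy it \cite{CM14}.
We use three kinds of relations:
\begin{itemize}
\item Two variables commute. This is a constraint that allows all four assignments.
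\item A variable is a given Boolean function of two commuting variables. This is one constraint.
\item Two variables anticommute. We place them in different rows and columns of a magic square with seven new variables. Its six constraints imply anticommutation algebraically. Conversely, any anticommuting pair extends to a solution using one additional qubit \cite{Mer90,CM14,WBMS}.
\end{itemize}

The system defining $G_\star$ has anticommuting variables $\xi,\zeta$ and nine \emph{base variables}
\begin{align}
\alpha,\ \beta,\ \gamma,\ u,\ v,\ v',\ v'',\ v_+,\ v_-,
\end{align}
each of which commutes with $\xi$ and $\zeta$.
Put $P_\pm=(1\pm\zeta)/2$.
To \emph{link} a list of pairs $(g,g')$ of base variables, introduce one variable $\lambda$ that anticommutes with $\zeta$.
For each pair, introduce variables equal to $P_+g+P_-$, to $P_++P_-g'$, and to their product $P_+g+P_-g'$.
Require $\lambda$ to commute with each of these products.
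The relations imply $P_-\lambda g\lambda=P_-g'$, and hence that
\begin{align}
w=P_+\xi\lambda+P_-\lambda\xi\quad\text{is unitary, with}\quad wgw^*=g'\label{eq:link}
\end{align}
for every pair in the list.
If we also require $\lambda=g_0\xi$ for a base variable $g_0$, then $w=g_0$.
We use five links of this special kind to impose
\begin{align}
\gamma=\beta\alpha\beta,\qquad v'=\beta v\beta,\qquad v_+=\alpha v'\alpha,\qquad v''=\alpha v\alpha,\qquad v_-=\beta v''\beta.\label{eq:defs}
\end{align}
Two further links, with unitaries $w_0$ and $w_1$, send $(\alpha,\beta,u,v)$ entrywise to $(\alpha,\gamma,u,v)$ and to $(\alpha,\gamma,u,v_+)$.
Finally, we require $uv=-vu$ and $uv_-=v_-u$.
This completes the definition of $G_\star$.

Write $t=\alpha\beta$, $u_j=t^jut^{-j}$ and $v_j=t^jvt^{-j}$.
The relations give $v_\pm=v_{\pm1}$ and, for $s\in\{0,1\}$,
\begin{align}
w_stw_s^*=t^2,\qquad w_suw_s^*=u,\qquad w_svw_s^*=v_s.\label{eq:double}
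\end{align}

\subsection{The Converse}

\begin{prop}\label{prop:polyconv}
There are constants $c,C>0$ such that, for $G_\star$, we have $e(\delta)\ge k/4$ for every integer $k\ge2$ with $Ck^C\delta^c\le1/10$.
\end{prop}
\begin{proof}
Fix a $\delta$-encoder and take $\cK=\bC$.
Identify each variable $x$ with the Hermitian gate $2p_{x,+1}-1\in\fA$, and write $|f|_i=\|\pi_i(f)\sqrt\rho\|_2$.
Then $\|[f]_i\|_1\le|f|_i$.
By \eqref{eq:tracial}, if $g'$ is a product of at most $\ell$ variables, then
\begin{align}
|gfg'|_i\le\|g\|\bigl(|f|_i+\ell\|f\|\eta_i\bigr).\label{eq:calculus}
\end{align}

We first check that the constraints hold approximately.
Let $f$ be a fixed noncommutative polynomial in the variables of a constraint $y$ that vanishes on all its satisfying assignments.
Commutators are examples.
Put $O_b=\sqrt\rho\,(\Gamma^i_{yb})^{1/2}$.
If $b$ violates the constraint, it always loses, so $\|O_b\|_2\le\eta_i$.
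Otherwise, \eqref{eq:tracial} and \eqref{eq:lose} give $\|(\pi_i(x)-b(x))O_b\|_2\le\eta_i$ for each variable $x$ of $y$.
In both cases $\|\pi_i(f)O_b\|_2\le\eta_i$.
By \eqref{eq:Yunif},
\begin{align}
|f|_i^2\le|\cY|\sum_b\|\pi_i(f)O_b\|_2^2+\eta_i\le\eta_i.
\end{align}
By \eqref{eq:calculus}, every fixed algebraic consequence of the constraints also holds up to $\eta_i$ in $|\cdot|_i$.
In particular, this applies to $w_sw_s^*=1$, $w_st^{\pm1}=t^{\pm2}w_s$, $w_su=uw_s$ and $w_sv=v_sw_s$.

Define $f_j=uv_j+v_ju$ for $j\ge0$, and $f_j=uv_j-v_ju$ for $j<0$.
Then $|f_0|_i,|f_{-1}|_i\le\eta_i$.
Observe that $2j+s\ge0$ exactly when $j\ge0$.
Moving $w_s$ through $f_j$ uses the relations above $O(1+|j|)$ times, inside products of length $O(1+|j|)$.
Thus $|f_{2j+s}w_s-w_sf_j|_i\le(1+|j|)^2\eta_i$.
The polynomial $w_s^*$ is fixed, so multiplying by it on the right and using \eqref{eq:calculus} gives
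\begin{align}
|f_{2j+s}|_i\le C|f_j|_i+(1+|j|)^2\eta_i.
\end{align}
Every $j$ with $|j|\le k$ reaches $0$ or $-1$ after at most $1+\log k$ applications of $j\mapsto\lfloor j/2\rfloor$.
Hence $|f_j|_i\le k^C\eta_i$ for $|j|\le k$.
Conjugating by $t^l$ shows that, for $1\le j,l\le k$ and up to error $k^C\eta_i$, the element $u_l$ anticommutes with $v_j$ if $l\le j$ and commutes with it otherwise.

For $r\in\{0,1\}^k$, set $r_0=0$ and $U_r=\prod_{l=1}^ku_l^{\,r_l\oplus r_{l-1}}$.
This is a product of $O(k^2)$ Hermitian gates.
The signs telescope, so
\begin{align}
|U_rv_jU_r^*-(-1)^{r_j}v_j|_i\le k^C\eta_i.\label{eq:sign}
\end{align}
Use Proposition~\ref{prop:circuit} to encode an independent string $r$ in each channel use.
To decode bit $j$ of use $i$, measure $\pi_i(v_j)^\top\ox\pi_i(v_j)$, whose expectation is $\tr(\pi_i(v_j)\cN([v_j]_i))$.
By Proposition~\ref{prop:circuit}, \eqref{eq:sign} and \eqref{eq:tracial}, this is within $k^C\eta_i$ of $(-1)^{r_j}$.
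The average error over the $nk$ bits is thus at most $Ck^C\delta^c\le1/10$.
Proposition~\ref{prop:dense} then applies. For binary symbols the term $\eps\log d$ is absent from Fano's inequality, so its proof gives $2H(\rho)\ge nk(1-h(1/10))\ge nk/2$.
\end{proof}

\subsection{Achievable Strategies}

\begin{prop}\label{prop:model}
For every integer $m\ge2$, the game $G_\star$ has a strategy that uses a maximally entangled state of local dimension at most $2^{12m}$ and loses with probability $O(1/m)$.
\end{prop}
\begin{proof}
Take qubits numbered $0,\dots,2m$.
Let $\mathsf X_p$ be the Pauli $\mathsf X$ on qubit $p$, and let $\widetilde{\mathsf Z}_p$ be the product of the Pauli $\mathsf Z$ operators on qubits $0,\dots,p$.
Then $\mathsf X_p$ anticommutes with $\widetilde{\mathsf Z}_{p'}$ if $p'\ge p$ and commutes with it otherwise.
Add a pointer with basis $|0\rangle,\dots,|2m-1\rangle$, call the whole space $\cH_0$, and set
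\begin{align}
\tilde t\,|p\rangle=|p-1\bmod2m\rangle,\qquad\tilde u=\sum_{p<2m}|p\rangle\langle p|\ox\mathsf X_p,\qquad\tilde v=\sum_{p<2m}|p\rangle\langle p|\ox\widetilde{\mathsf Z}_p.
\end{align}
The operator $\tilde u$ anticommutes with $\tilde v$, and it commutes with $\tilde t^{-1}\tilde v\tilde t$ except at pointer value $0$.

For $s,j\in\{0,1\}$, consider the two families
\begin{align}
(\mathsf X_{jm+l},\widetilde{\mathsf Z}_{jm+l})_{0\le l<m}\qquad\text{and}\qquad(\mathsf X_{2l+j},\widetilde{\mathsf Z}_{2l+j+s})_{0\le l<m}.
\end{align}
In either family, multiplying each $\widetilde{\mathsf Z}$ after the first by its predecessor produces Pauli operators for $m$ qubits.
Two unital embeddings of $\bM_{2^m}$ in the same matrix algebra are unitarily conjugate.
Hence some unitary $V_{s,j}$ conjugates the first family to the second.
Define
\begin{align}
\tilde w_s=\sum_{j\in\{0,1\}}\sum_{l=0}^{m-1}|2l+j\rangle\langle jm+l|\ox V_{s,j}.
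\end{align}
These operators satisfy \eqref{eq:double} outside a bounded number of pointer values.
Each error therefore has squared normalized Hilbert--Schmidt norm $O(1/m)$.

On $\cH_0\ox\cH_0$, let $\alpha$ be the swap and put $\beta=\alpha(\tilde t\ox\tilde t^{-1})$, $u=\tilde u\ox1$ and $v=\tilde v\ox1$.
These are Hermitian unitaries.
Define the other base variables by \eqref{eq:defs}.
The unitary $\hat w_s=\tilde w_s\ox\tilde w_s$ commutes with $\alpha$.
Up to errors of the same size as above, it conjugates $\beta$ to $\alpha t^2=\gamma$, $u$ to $u$, and $v$ to $v_s$.

Add one qubit on which $\xi=\mathsf X$ and $\zeta=\mathsf Z$, and a second qubit to complete all the magic squares.
For the last two links, take $\lambda=\hat w_s\ox|1\rangle\langle0|+\hat w_s^*\ox|0\rangle\langle1|$.
All remaining variables are given by their defining formulas.
Every constraint holds exactly, apart from some two-variable commutation constraints, whose commutators have squared normalized Hilbert--Schmidt norm $O(1/m)$.

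On a maximally entangled state, Alice measures the transpose of her variable and Bob measures the variables of his constraint in turn.
They always win on exact constraints.
On a commutation constraint, Alice always agrees with Bob's first value.
She disagrees with his second with probability one eighth of the squared normalized norm of the commutator.
The local dimension is $4(2m\cdot2^{2m+1})^2\le2^{12m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Given $E\ge2$, take $k=\lceil9E\rceil$ and $\delta=\min\{1/2,(10Ck^C)^{-1/c}\}$, with the constants of Proposition~\ref{prop:polyconv}.
Then $(1-\delta)e(\delta)\ge k/8>E$.
By Proposition~\ref{prop:reduce}, $\log q-S_E(N_{G_\star})\ge\delta^2$, which is the lower bound.
For large $E$, the upper bound follows from Propositions~\ref{prop:ach} and~\ref{prop:model} with $m=\lfloor E/12\rfloor$.
Enlarging $C$ covers the remaining values $E\ge2$.
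\end{proof}

\end{document}
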